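# How Much Must Be Masked? Tight Worst-Case Bounds for Hiding Rare Sensitive Contexts in Markov Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Removing the sensitive contexts from a user's context stream does not hide them, so a private filter has to remove other contexts as well. We determine how many, in the worst case, for the δ-privacy guarantee of MaskIt.

Consider any known Markov chain on $n$ contexts in which each sensitive context has probability at most $\sigma$ at each time. We give a polynomial-time δ-private filter that reads the whole trace and suppresses an expected $O(n^2\sigma/\delta)$ fraction of it. The bound needs no mixing or stationarity assumption and does not depend on the length of the trace. For $n\ge6$, $\delta\le1/8$ and traces of length at least $2n^2/\delta$, we prove a matching lower bound: the worst-case fraction is $\Theta(\min\{1,n^2\sigma/\delta\})$. Reading ahead is essential. For $\delta<1/4$, filters with any fixed delay can be forced to suppress a constant fraction of a three-context stream, however small $\sigma$ is.

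## Categories and Subject Descriptors

G.3 [**PROBABILITY AND STATISTICS**]: Markov processes

## General Terms

Algorithms, Security, Theory

## 1. INTRODUCTION

A phone that shares its owner's contexts with applications may have to conceal a few of them, such as visits to a clinic. The obvious approach, called MaskSensitive, suppresses exactly those contexts. Götz, Nath and Gehrke [4] showed that it fails against an adversary who knows the filter and the user's habits. Their system, MaskIt, suppresses additional contexts so that no output raises the adversary's belief in a sensitive state by more than δ. In their experiments this cost little.

It is not clear that the cost has to be small. A single visit can affect the contexts that follow it for an arbitrarily long time. The contexts on the two sides of a gap can reveal together what neither reveals alone. Widening a gap exposes a new pair of endpoints, and the decision to widen it is itself evidence. This leads to our question: *if sensitive contexts are rare, must it be possible to release almost everything, whatever the user's habits are?*

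The answer depends on whether the filter can read ahead. Suppose that Alice stays for long periods in one of several places and passes through the clinic whenever she moves. A filter that has been releasing her location must stop when she enters the clinic. If she reappears elsewhere, the start of the gap dates her visit. A filter that knows the visit is coming can start the gap at a random earlier time.

We show that reading ahead rescues every Markov chain, including slowly mixing and time-dependent ones. Let $n$ be the number of contexts, $T$ the length of the trace, and $\sigma$ the largest prior probability of a sensitive state. The *loss* of a filter is the expected fraction of contexts that it suppresses. All filters know the chain. Our contributions are as follows.

- We give a simple offline δ-private filter with loss at most $3\lceil\log_2(T+1)\rceil n^2\sigma/\delta$ (Section 3).
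- Our main result removes the dependence on $T$. There is a polynomial-time offline δ-private filter with loss $O(n^2\sigma/\delta)$. On a stationary chain this is $O(n^2/\delta)$ times the loss of MaskSensitive (Section 4).
- We show that this is optimal up to a constant factor for $n\ge6$, $\delta\le1/8$ and $T\ge2n^2/\delta$ (Section 5).
- We show that for $\delta<1/4$ no fixed delay suffices. The loss can remain about $(1-4\delta)/(1+16/(n-1))$ as $\sigma\to0$, for every $n\ge3$. This applies to all of MaskIt's checks (Section 6).

These are worst-case results. The upper bounds are informative only when $\sigma$ is well below $\delta/n^2$, and the constant in the main theorem is very large.

## 2. PROBLEM STATEMENT

### 2.1 Model

We use the model of [4], except that a filter may read ahead.

**User Model.** The contexts $X_1,\dots,X_T$ form a Markov chain on $n$ contexts. The initial distribution is arbitrary and the transition probabilities may depend on time. A nonempty set $S$ of contexts is sensitive, and
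$$\sigma=\max_{t}\max_{s\in S}\Pr[X_t=s].$$

**System Model.** A filter is a randomized map from an input $\vec x$ to an output $\vec o$ with $o_t\in\{x_t,\perp\}$. It has *delay* $\Delta$ if $o_t$ is determined by $x_1,\dots,x_{t+\Delta}$ and the filter's coins. MaskIt has delay 0. An *offline* filter has no such restriction.

**Privacy.** The adversary knows the chain and the filter and sees the whole output. Let $0<\delta<1$.

DEFINITION 1 ([4]). *A filter is δ-private if $\Pr[X_t=s\mid\vec o\,]\le\Pr[X_t=s]+\delta$ for every time $t$, every $s\in S$ and every output $\vec o$ of positive probability.*

**Utility Goal.** We minimize the loss $\frac1T E\,|\{t:o_t=\perp\}|$.

### 2.2 Preliminaries

**Bridges.** Set $X_t=$ "start" for $t\le0$ and $X_t=$ "end" for $t>T$. An interval $I=(a,b)$ has length $|I|=b-a$, and its *interior* consists of the times $a<u<b$. Given $X_a$ and $X_b$, the interior contexts are independent of all other contexts. We call their conditional law the *bridge* and write $\Pr_I$ and $E_I$ for it. The largest belief supported by the endpoints is
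$$B(a,b)=\max_{a\le u\le b,\ s\in S}\Pr[X_u=s\mid X_a,X_b].$$

**Counting.** An observation with $N$ values improves a guess by a factor of at most $N$ (see [9]).

LEMMA 1. *If $Y$ takes at most $N$ values, then $E\max_{u,\,s\in S}\Pr[X_u=s\mid Y]\le N\sigma$. In particular, $E\,B(a,b)\le n^2\sigma$.*

PROOF. The expectation equals $\sum_y\max_{u,s}\Pr[X_u=s,Y=y]$, and each term is at most $\sigma$. □

In privacy proofs we may give the adversary extra information, because his actual posterior is an average of the better-informed ones.

## 3. THE BISECTION FILTER

Algorithm 1 releases contexts from coarse to fine. It releases the midpoint of an interval only if both halves remain safe. A decoy coin prevents a refusal from revealing too much.

**Algorithm 1** Bisection filter.

```
if σ > δ then suppress everything else BISECT(0, T+1)

procedure BISECT(a, b)
    if b − a = 1 then return
    m ← ⌊(a+b)/2⌋
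    flip a coin that shows heads with probability B(a,b)/δ
    if heads or B(a,m) > δ or B(m,b) > δ then
        stop: suppress the interior of (a,b)
    else release x_m; BISECT(a, m); BISECT(m, b)
```

THEOREM 1. *Algorithm 1 is an offline δ-private filter. It suppresses each time with probability at most $3\lceil\log_2(T+1)\rceil n^2\sigma/\delta$.*

PROOF. The case $\sigma>\delta$ is trivial. Otherwise every call has $B(a,b)\le\delta$, so no sensitive context is released.

Suppose that the call $(a,b)$ stops. Give the adversary the outcome of every call (split or stop) and all contexts outside the interior of $(a,b)$. No other call reads this interior, so his posterior is the bridge conditioned on stopping. Stopping has probability at least $B(a,b)/\delta$, and each sensitive state has probability at most $B(a,b)$. Hence the posterior is at most δ.

By Markov's inequality and Lemma 1, a given interval is called and stops with probability at most
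$$E[B(a,b)+B(a,m)+B(m,b)]/\delta\le3n^2\sigma/\delta.$$
Each time is interior to at most $\lceil\log_2(T+1)\rceil$ of the intervals that can be called. □

EXAMPLE 1. Let the contexts be independent and identically distributed, with $0<\sigma\le\delta$. Every call of length at least 2 stops with probability at least $\sigma/\delta$, so the loss of Algorithm 1 tends to 1 as $T\to\infty$. Removing the dependence on $T$ requires a different filter.

## 4. THE FLEXIBLE FILTER

Algorithm 1 gives up a whole interval because of one unlucky midpoint. Our second filter chooses a split point at random among the harmless ones. This creates two difficulties. The choice now depends on contexts that will be suppressed. Also, a split point that is harmless now can become harmful once more has been released. We begin with the second difficulty.

### 4.1 The Risk of an Endpoint

We work with the $3T$ times $1-T,\dots,2T$. For distinct times $a,b$, in either order, let
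$$Z(a,b)=\max\Pr[X_u=s\mid X_a,X_b].$$
The maximum is over $s\in S$ and over times $u$ from $a$ to $b$, including $a$, with $|b-u|\ge|b-a|/30$. Thus $Z$ ignores the times closest to $b$.

The *risk* $R(a,b)$ anticipates how $Z$ can grow as $b$ approaches $a$. If $|b-a|=1$, set $R(a,b)=Z(a,b)$. Otherwise let $b'$ be the neighbor of $b$ in the direction of $a$, and set
$$R(a,b)=\max\{Z(a,b),\ E[R(a,b')\mid X_a,X_b]\}.$$
This is the Snell envelope [10] of $Z$, and it is a function of $X_a$ and $X_b$.

Let $\mathcal F(a,b)$ be generated by $X_a$ and the contexts at or beyond $b$, as seen from $a$. Let $r_a=E\,R(a,2T)+E\,R(a,1-T)$, omitting a term whose two arguments coincide.

LEMMA 2.

1. *As $b$ moves toward $a$, $R(a,b)$ is a nonnegative supermartingale with respect to $\mathcal F(a,b)$.*
2. *$B(a,b)\le\max\{R(a,b),R(b,a)\}$ for $a<b$.*
3. *$\sum_a r_a\le186\,n^2\sigma T$.*

Part 1 follows from the recursion and the Markov property. Part 2 holds because every time in $[a,b]$ is at distance at least $(b-a)/2$ from one endpoint. Part 3 is proved in Appendix A. It says that, on average over $a$, Lemma 1 loses only a constant factor against an adversary who scans toward $a$ and chooses when to guess.

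### 4.2 The Filter

Let $\Lambda=e^{32}$ and $\theta=\delta/(3\Lambda)$. Consider an interval $I=(a,b)$ of length $\ell\ge2$. Its *candidates* are the times in
$$Q=\{m:\ a+\ell/3\le m\le b-\ell/3\}.$$
We have $\ell/4\le|Q|\le\ell/3+1$. A candidate $m$ is

- *exposed* if $\max\{R(m,a),R(m,b)\}>\theta$;
- *admissible* if it is not exposed and $\max\{R(a,m),R(b,m)\}\le2\theta$.

Both properties depend only on $X_a,X_m,X_b$. Note that a new endpoint must meet a stricter threshold than an old one.

Let $g$ be the number of candidates that are not exposed. Define
$$\psi=1-\frac{\#\text{admissible candidates}}{\max\{g,|Q|/4\}},\qquad q=\min\Big\{1,\ \frac1\theta\max_{a<u<b,\ s\in S}E_I\big[\mathbf 1[X_u=s]\,\psi\big]\Big\}.$$
The decoy probability $q$ depends only on the endpoints.

**Algorithm 2** Flexible filter.

```
draw a uniformly from {1−T,…,0} and, independently, b from {T+1,…,2T}
if max{R(a,b), R(b,a)} > θ then suppress everything else SPLIT(a, b)

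procedure SPLIT(a, b)
    if b − a = 1 then return
    select at most one candidate, each admissible one
        with probability (1 − q) / max{g, |Q|/4}
    if none is selected then stop: suppress the interior of (a,b)
    else release the selected x_m; SPLIT(a, m); SPLIT(m, b)
```

Only the times $1,\dots,T$ appear in the output. From now on a *call* means an invocation of SPLIT of length at least 2. Given the input, a call stops with probability $W=q+(1-q)\psi$. Each child has at most $2/3$ of the length of its parent. Every call satisfies $R(a,b),R(b,a)\le2\theta$, and hence $B(a,b)\le2\theta$.

THEOREM 2. *There is an absolute constant $C$ such that, for every Markov chain, every $S$, every $T$ and every $\delta\in(0,1)$, Algorithm 2 is an offline δ-private filter with loss at most $Cn^2\sigma/\delta$. It uses a number of arithmetic operations and biased coin flips polynomial in $n$ and $T$.*

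### 4.3 Analysis

**Privacy.** Every ancestor of a call may read that call's interior. The next lemma shows that all ancestors together reveal little about it, however many there are. The *lineage* of a call is the sequence of calls leading to it.

LEMMA 3. *Fix a lineage $I_0\supset\dots\supset I_k=I$. On two possible inputs that agree outside the interior of $I$, the probabilities of this lineage differ by a factor of at most $\Lambda$. Hence, given the lineage and the outside contexts, the law of the interior has density in $[1/\Lambda,\Lambda]$ with respect to the bridge.*

PROOF. The choice and test of $I_0$ do not depend on the input. Each ancestor $I_i$, with split point $m_i$, contributes the factor
$$\frac{(1-q_i)\,\mathbf 1[m_i\text{ is admissible}]}{\max\{g_i,|Q_i|/4\}}.$$
Only $g_i$ depends on the interior of $I$, and it varies by less than $|I|$. The factor therefore varies by a ratio of at most
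$$1+4|I|/|Q_i|\le1+16(2/3)^{k-i}.$$
The product of these ratios is at most $e^{32}$. The last claim follows from Bayes' rule. □

PROOF OF PRIVACY IN THEOREM 2. Give the adversary the initial interval and the outcome of every call. If the initial test fails, he has learned nothing, because the initial endpoints are constants.

Otherwise every time is released or interior to a stopped call. A released context is not sensitive, since $X_m\in S$ would give $R(m,a)\ge Z(m,a)=1$.

Let $u$ be interior to a stopped call $I$, and also give the adversary all contexts outside the interior of $I$. Calls other than $I$ and its ancestors do not read that interior. By Lemma 3 the posterior of $X_u=s$ is at most
$$\Lambda\cdot E_I[\mathbf 1[X_u=s]\,W]\,/\,E_I[W].$$
If $q=0$, the numerator is zero. If $q=1$, then $W=1$ and the ratio is at most $2\theta$. Otherwise $q\le W\le q+\psi$ bounds the ratio by $(2\theta q+\theta q)/q$. In each case the posterior is at most $3\Lambda\theta=\delta$. □

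**Utility.** Apart from decoys, a call can stop for two reasons. The first is that most of its candidates are exposed. We charge these stops to the times that can ever be exposed, which are few by Lemma 2. The second is that the risk of an old endpoint can rise above $2\theta$. That risk started at no more than $\theta$, so the cost telescopes along the supermartingale. Appendix B gives the full proof, including the cost of the decoys.

**Efficiency.** The tables $Z$ and $R$ have $O(T^2n^2)$ entries. They are computed from products of transition matrices and the recursion above. Given the endpoints, $\psi$ depends only on two counts: the unexposed and the admissible candidates. We therefore obtain $q$ by running the forward procedure on the bridge with two counters added to the state. There are fewer than $3T$ calls.

## 5. A MATCHING LOWER BOUND

The factor $n^2$ counts the values of the two endpoints of a gap. We now build a chain in which the adversary can use a constant fraction of these values. One endpoint dates a visit modulo $k$ and the other dates it modulo $k+1$.

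Both of our lower bounds use the following consequence of Definition 1.

OBSERVATION 1. *Let $S=\{s\}$, and let $\mathcal L$ be a list of times computed from the output of a δ-private filter. Then*
$$E\,|\{u\in\mathcal L:X_u=s\}|\le(\sigma+\delta)\,E|\mathcal L|.$$
*If $\sigma+\delta<1$, the filter never releases $s$.*

THEOREM 3. *Let $n\ge6$, $\delta\le1/8$, $0<\sigma\le\delta/(4n^2)$ and $T\ge2n^2/\delta$. There is a stationary chain on at most $n$ contexts, with one sensitive context of probability $\sigma$, on which every δ-private filter, offline or not, has loss at least $n^2\sigma/(108\,\delta)$.*

PROOF. Let $k=\lfloor n/2\rfloor-1$ and $N=k(k+1)$, so that $n^2/9\le N\le n^2/4$. The contexts are $s$, a cycle $y_0,\dots,y_{k-1}$, and a cycle $z_0,\dots,z_k$. The user advances one step along her current cycle, with three exceptions:

- From $y_0$ she moves to $s$ with probability $\eta$.
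- From $s$ she moves to $z_1$.
- From $z_0$ she moves to $y_1$ with probability $\eta$.

Each stay on a cycle consists of a geometric number of full laps with mean $1/\eta$. Taking $\eta=(2k+1)\sigma/(1-\sigma)\le n\sigma$ gives $s$ stationary probability $\sigma$.

Let $H=\lceil N/\delta\rceil$, so that $T\ge6H$. Call a visit to $s$ at a time $u\in(H,T-H]$ *isolated* if the preceding $H$ contexts are on the $y$-cycle and the following $H$ are on the $z$-cycle. Given a visit at such a time, one of the two adjacent stays is shorter than $H$ with probability at most
$$\eta(k+1)/\delta+\eta k/\delta\le n^2\sigma/\delta\le1/4.$$
So the expected number of isolated visits is at least $\frac34(T-2H)\sigma\ge\sigma T/2$.

Let $V$ be the number of suppressed times. For each pair of consecutive releases $o_a=y_i$ and $o_b=z_j$, list the times $u\in(a,b)$ with
$$u\equiv a+1-i\pmod k,\qquad u\equiv b-j\pmod{k+1}.$$
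By the Chinese remainder theorem there are at most $1+(b-a-1)/N$ of them. Each such gap contains a visit to $s$, so $E|\mathcal L|\le\sigma T+EV/N$.

An isolated visit is listed unless the $H$ times before it or the $H$ times after it are all suppressed. These stretches are disjoint for different isolated visits. Observation 1 now gives
$$\sigma T/2\le2\delta(\sigma T+EV/N)+EV/H\le\sigma T/4+3\delta\,EV/N.$$
Hence $EV/T\ge N\sigma/(12\delta)\ge n^2\sigma/(108\,\delta)$. □

COROLLARY 1. *Let $n\ge6$, $\delta\le1/8$ and $T\ge2n^2/\delta$. Over chains on at most $n$ contexts whose sensitive states have priors at most $\sigma$, the worst-case loss of the best offline δ-private filter is $\Theta(\min\{1,n^2\sigma/\delta\})$.*

PROOF. Combine Theorem 2 with Theorem 3 applied to $\min\{\sigma,\delta/(4n^2)\}$. □

## 6. LIMITED LOOK-AHEAD

We return to Alice. If her visits last much longer than the filter's delay, the delay does not help.

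THEOREM 4. *Fix $n\ge3$, $\delta<1/4$, $\Delta\ge0$ and $\epsilon>0$. There is a stationary chain on $n$ contexts, with one sensitive context and $\sigma\le\epsilon$, such that for all large $T$ every δ-private filter with delay $\Delta$ has loss at least*
$$\frac{1-4\delta}{1+16/(n-1)}-\epsilon.$$

PROOF. There are $k=n-1$ *places* and a sensitive context $s$. The user leaves a place for $s$ with probability $\eta$. She leaves $s$ for a uniformly random place with probability $\mu=\sqrt\eta$. Otherwise she stays where she is. Thus $\sigma=\eta/(\eta+\mu)$.

Let $H=\lfloor k/(4\eta)\rfloor$ and $T\ge H/\eta$. We take $\eta$ small, so that $H>2\Delta$ and $s$ is never released. Let $f$ be the loss.

Call a time $t\le T-H$ *live* if it is released and $X_t=\dots=X_{t+\Delta}$. The expected number of live times is at least $(1-f)T-H-\Delta\eta T$. A live time *fires* if the user is in $s$ at times $t+\Delta+1,\dots,t+2\Delta+1$ and does not return to the place $X_t$ by time $t+H$.

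Being live is determined by the coins and the contexts up to $t+\Delta$. After the user enters $s$, she enters it at most $\eta H$ more times in expectation by time $t+H$. Each exit leads to $X_t$ with probability $1/k$. So a live time fires with probability at least
$$\eta(1-\mu)^\Delta\big(1-(1+\eta H)/k\big)\ge\eta(1-\mu)^\Delta/4.$$

For every released time $a$ whose next release shows a different place, list the time $a+\Delta+1$ if it is at most $T$. The user enters $s$ between these two releases, so $E|\mathcal L|\le\eta T$.

Suppose that $t$ fires, and let $a$ be the last released time in $[t,t+\Delta]$. Then $X_{a+\Delta+1}=s$. Either this time is listed, or the gap after $a$ contains at least $H-\Delta$ suppressed times. Different firing times give different $a$, because $t+\Delta+1$ is the first sensitive time after $a$. By Observation 1,
$$\frac{\eta(1-\mu)^\Delta}4\big((1-f)T-H-\Delta\eta T\big)\le(\sigma+\delta)\eta T+\frac{fT}{H-\Delta}.$$
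Divide by $\eta T$. As $\eta\to0$ we obtain $(1-f)/4\le\delta+4f/k+o(1)$, uniformly over filters and $T\ge H/\eta$. Rearranging proves the theorem. □

For many places and small δ, every filter with delay $\Delta$ thus suppresses almost the entire stream. On the same chains the loss of Algorithm 2 tends to zero with $\eta$.

## 7. RELATED WORK

The model and the privacy definition are due to Götz, Nath and Gehrke [4]. They optimize over memoryless suppression probabilities and compare their checks with MaskSensitive experimentally, but give no general bound on the loss. Our decoy coins descend from their probabilistic check. Keeping the adversary's belief equal to a bridge is the idea of their simulatable check, which builds on simulatable auditing [6]. Later online systems release false or randomized contexts [5, 14], and our lower bounds do not cover such outputs. Delays have been used against adversaries who know a user's maximum speed [3].

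The closest bounds concern the redaction of prescribed positions. Ye, Cho and El Rouayheb [12] hide a fixed set of positions perfectly. Ye, Liu, Parag and El Rouayheb [13] give the optimal number of erasures for perfectly hiding the initial state of a chain, and bound it in terms of a spectral gap and the smallest stationary probability. Massny, Bitar, Ye and El Rouayheb [7] characterize optimal local redaction of one sample of a binary chain. The Markov quilt mechanism [11] adds noise calibrated to how quickly influence decays. These works use stronger, two-sided privacy notions, and their costs grow as the chain mixes more slowly. We protect sensitive values at all times under the one-sided notion of [4]. To our knowledge, no earlier bound for this problem depends only on $n$, $\sigma$ and δ.

In spirit our bounds are closest to those of Norris, Peres and Zhai [8]. They show that an $n$-state chain first hits a given state at time $t$ with probability at most $n/t$. Their tight example, due to Kozma and Zeitouni, is a single cycle with a rare exit. Theorem 3 joins two such cycles. Lemma 3 is a sensitivity argument of the kind used in differential privacy [2]. The appendices use standard tools from optimal stopping [10] and covering by maximal intervals.

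## 8. CONCLUSIONS

An offline filter can hide sensitive states with priors well below $\delta/n^2$ at negligible cost, for every Markov chain and every trace length. For small δ and long traces this threshold is optimal up to a constant. Filters with a fixed delay have no such threshold.

Definition 1 protects each time separately. A δ-private filter may therefore conceal when a visit happened while revealing that it happened (see [1]), and our filters share this limitation. It remains open whether the constant in Theorem 2 can be made practical, and whether the factor $n^2$ improves for reversible chains.

# APPENDIX

## A. THE TOTAL RISK

Proof of Lemma 2, part 3. We show that $\sum_aE\,R(a,2T)\le93\,n^2\sigma T$. The other direction is symmetric, since a reversed Markov chain is a Markov chain.

*Step 1: a single observed context.* For $v\le t$ let
$$F(v,t)=\max_{u\le v,\ s\in S}\Pr[X_u=s\mid X_t].$$
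By Lemma 1, $E\,F(v,t)\le n\sigma$. For $t>v$ let
$$\xi(v,t)=E[F(v,t-1)\mid X_t]-F(v,t).$$
For $u<t$ we have $\Pr[X_u=s\mid X_t]=E[\Pr[X_u=s\mid X_{t-1}]\mid X_t]$. So Jensen's inequality gives $\xi(v,t)\ge0$. For fixed $v$ the expectations telescope:
$$\sum_{t>v}E\,\xi(v,t)\le E\,F(v,v)\le n\sigma.\tag{1}$$

*Step 2: choosing when to guess.* Fix $a<2T$. For $t>a$ put
$$v_a(t)=t-\lceil(t-a)/30\rceil,\qquad G_t=F(v_a(t),t).$$
The function $v_a$ is nondecreasing and $a\le v_a(t)<t$. For $t\ge a+2$ it follows that $G_{t-1}\le F(v_a(t),t-1)$, and so
$$E[G_{t-1}\mid X_t,\dots,X_{2T}]\le G_t+\xi(v_a(t),t).$$

Let $\tau\in(a,2T]$ be a stopping time for the backward scan $X_{2T},X_{2T-1},\dots$. Write
$$G_\tau=G_{2T}+\sum_{t=a+2}^{2T}\mathbf 1[\tau<t]\,(G_{t-1}-G_t).$$
The event $\tau<t$ is determined by $X_t,\dots,X_{2T}$, and $\xi\ge0$. Hence
$$E\,G_\tau\le c_a:=n\sigma+\sum_{t>a}E\,\xi(v_a(t),t).\tag{2}$$
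A pair $(v,t)$ satisfies $v=v_a(t)$ for at most 30 values of $a$. There are $3T$ times, so (1) gives
$$\sum_ac_a\le3Tn\sigma+30\cdot3Tn\sigma=93\,n\sigma T.$$

*Step 3: the second endpoint.* Let $\tau$ be the largest $t\in(a,2T]$ with $R(a,t)=Z(a,t)$. Scanning backward, $R(a,t)$ is a martingale until $\tau$. Let $(U,s^*)$ attain the maximum that defines $Z(a,\tau)$, so that $U\le v_a(\tau)$. By the Markov property,
$$E\,R(a,2T)=E\,Z(a,\tau)=\Pr[X_U=s^*].$$

For each possible value $c$ of $X_a$, run the same rule with $c$ in place of $X_a$. If it meets a pair $(c,X_t)$ of probability zero, let it stop and guess time $a$ with any sensitive context. This gives a stopping time $\tau_c$ and a guess $(U_c,s_c^*)$ that use only the backward scan, with $U_c\le v_a(\tau_c)$. When $X_a=c$ they agree with the original rule. By (2),
$$\Pr[X_U=s^*]\le\sum_c\Pr[X_{U_c}=s_c^*]\le\sum_cE\,G_{\tau_c}\le n\,c_a.$$
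Summing over $a$ completes the proof. □

## B. UTILITY GUARANTEE OF THE FLEXIBLE FILTER

Write $\varepsilon=n^2\sigma/\theta$. We show that the expected number of suppressed times is $O(\varepsilon T)$, with absolute constants throughout.

For an interval $I=(a,b)$, let $\beta$ be the fraction of its candidates that are exposed, and let $p_I=\Pr_I[\beta\ge1/8]$. Define
$$\rho(a,m)=\frac{R(a,m)}\theta\,\mathbf 1[R(a,m)>2\theta],\qquad\gamma_m=\rho(a,m)+\rho(b,m),\qquad\Gamma_I=\frac1{|Q|}\sum_{m\in Q}E_I\gamma_m.$$
Both $p_I$ and $\Gamma_I$ are functions of $X_a$ and $X_b$.

CLAIM 1. *For an interval $I=(a,b)$ of length $\ell\ge2$,*
$$E_IW\le3p_I+46\,\Gamma_I+\mathbf 1[\ell<1000]\,B(a,b)/\theta.$$

PROOF. Let $J_m$ be the event that $m$ is neither exposed nor admissible. From the definition of $\psi$,
$$\psi\le\mathbf 1[\beta>3/4]+\frac4{|Q|}\sum_{m\in Q}\mathbf 1[J_m].\tag{3}$$
On $J_m$ we have $\gamma_m\ge2$, so $E_I\psi\le p_I+2\Gamma_I$. Since $W\le q+\psi$, it remains to bound $q$. We always have $q\le B(a,b)/\theta$, which settles the case $\ell<1000$.

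Let $\ell\ge1000$, and fix an interior time $u$ and $s\in S$. We bound the contributions of the two terms of (3) to $E_I[\mathbf 1[X_u=s]\,\psi]$.

The event $J_m$ is determined by $X_a,X_m,X_b$. On it, each of $R(a,m)$, $R(m,a)$, $R(m,b)$ and $R(b,m)$ is at most $\theta\gamma_m$. By Lemma 2, part 2, so is $\Pr[X_u=s\mid X_a,X_m,X_b]$. The second term of (3) therefore contributes at most $4\theta\Gamma_I$.

For the first term, assume by symmetry that $u\le(a+b)/2$. Let
$$Q'=\{m:\ 0.52\ell\le m-a\le0.53\ell\}\subseteq Q.$$
As $\ell\ge1000$, we have $|Q'|\ge|Q|/40$, and for each $m\in Q'$ at least $3|Q|/8$ candidates lie at or after $m$.

For $m\in Q'$, let $A_m$ be the event that at least $|Q|/8$ of the candidates at or after $m$ are exposed. Then
$$\{\beta>3/4\}\subseteq A_m\subseteq\{\beta\ge1/8\},\qquad A_m\in\mathcal F(a,m).$$
Moreover $m-u\ge0.02\ell\ge(m-a)/30$, so
$$\Pr[X_u=s\mid\mathcal F(a,m)]\le Z(a,m)\le R(a,m)\le2\theta+\theta\gamma_m.$$
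Hence $\Pr_I[X_u=s,\ \beta>3/4]\le2\theta p_I+\theta E_I\gamma_m$. Averaging over $Q'$ bounds this by $2\theta p_I+40\theta\Gamma_I$.

Together, $q\le2p_I+44\Gamma_I$. □

CLAIM 2. $E\sum_{\text{calls }I}|I|\,\Gamma_I=O(\varepsilon T)$.

PROOF. By symmetry it suffices to treat the terms $\rho(a,m)$ that belong to left endpoints.

*How often an interval is called.* Fix the input. A call $I$ selects a given time with probability at most $4/|Q|\le16/|I|$. The calls that have a given time in their interior are nested, and their lengths shrink by a factor of at least $3/2$. So, starting from any call, that time is selected by a call of length at least $\ell$ with probability at most $48/\ell$.

Each endpoint of a call of length $L$ is either an initial endpoint or was selected by a longer call. An initial endpoint takes a given value with probability $1/T\le3/L$. Considering the two endpoints in the order in which they are chosen, a given interval of length $L$ is called with probability $O(L^{-2})$. Given that $(a,a+L)$ is called, a shorter interval $(a,a+\ell)$ is called with probability at most $48/\ell$.

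If $(a,a+L)$ is the longest call with left endpoint $a$, then $R(a,a+L)\le\theta$. Indeed, $a$ has just passed the initial test or has just been selected as an unexposed candidate.

*How much the risk can rise.* Fix $a$, and write $R_d=R(a,a+d)$ and $h(d)=E\min\{R_d,\theta\}$. Let $d\le L$ and $\mathcal F=\mathcal F(a,a+L)$. On the event $R_L\le\theta$, the supermartingale property gives
$$E[\min\{R_L,\theta\}-\min\{R_d,\theta\}\mid\mathcal F]=R_L-E[R_d\mid\mathcal F]+E[(R_d-\theta)_+\mid\mathcal F]\ge E[(R_d-\theta)_+\mid\mathcal F].$$
Off this event the left-hand side is nonnegative. So $h$ is nondecreasing, and $h\le r_a$. Since $\theta\rho(a,a+d)\le2(R_d-\theta)_+$, we also get
$$E\big[\rho(a,a+d)\,\mathbf 1[R_L\le\theta]\big]\le\tfrac2\theta\,(h(L)-h(d)).\tag{4}$$

For $I=(a,a+\ell)$ with $d<\ell\le L$, inequality (4) remains true with $E_I\rho(a,a+d)$ in place of $\rho(a,a+d)$. This is because the former is the conditional expectation of the latter given $\mathcal F(a,a+\ell)$, which determines $R_L$.

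*Summation.* The candidates $a+d$ of $(a,a+\ell)$ have $d\ge\lceil\ell/3\rceil$. We sum over the length $L$ of the longest call with left endpoint $a$. The expected contribution of $a$ is at most
$$\frac{O(1)}\theta\sum_L\frac1{L^2}\Big[L\big(h(L)-h(\lceil L/3\rceil)\big)+\sum_{\ell<L}\big(h(L)-h(\lceil\ell/3\rceil)\big)\Big].$$
Expand each difference into increments $h(j)-h(j-1)$. The $j$-th increment occurs in the bracket only if $j\le L$, and then with coefficient at most $6j$. As $\sum_{L\ge j}L^{-2}\le2/j$, the total is $O(r_a/\theta)$. Summing over $a$ and applying Lemma 2, part 3, proves the claim. □

PROOF OF THE LOSS BOUND IN THEOREM 2. By Markov's inequality and Lemma 2, the initial test fails with probability at most $\sum_ar_a/(T\theta)=O(\varepsilon)$. This costs $O(\varepsilon T)$. It remains to bound the expected total length of the stopped calls.

*Crowded calls.* Let $D$ be the set of times $m$ such that $R(m,t)>\theta$ for some $t\ne m$. The maximal inequality for nonnegative supermartingales gives $\Pr[m\in D]\le r_m/\theta$. Hence $E|D|=O(\varepsilon T)$.

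Call a call *crowded* if $\beta\ge1/16$. Exposed candidates belong to $D$, so a crowded call $I$ has at least $|I|/64$ interior times in $D$. The maximal crowded calls have disjoint interiors, so their total length is at most $64|D|$.

*Covered calls.* Say that a call $I$ is *covered* if, for some ancestor, at least $1/16$ of that ancestor's candidates are exposed and lie outside the interior of $I$. Otherwise $I$ is *fresh*. Every covered call lies inside a crowded call, and stopped calls have disjoint interiors. So the stopped covered calls have total length at most $64|D|$.

*Fresh calls.* Whether $I$ is fresh is determined by its lineage and the contexts outside its interior. Condition on these. By Lemma 3, $I$ stops with probability at most $\Lambda E_IW$, and $p_I$ is at most $\Lambda$ times the conditional probability that $\beta\ge1/8$. By Claim 1, the expected total length of the stopped fresh calls is at most
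$$3\Lambda^2\,E\!\!\sum_{\substack{I\text{ fresh}\\ \beta\ge1/8}}\!\!|I|\ +\ 46\Lambda\,E\!\sum_{\text{calls }I}\!|I|\,\Gamma_I\ +\ \frac\Lambda\theta\sum_{0<b-a<1000}(b-a)\,E\,B(a,b).$$
The second term is $O(\varepsilon T)$ by Claim 2. The third is $O(\varepsilon T)$ by Lemma 1.

For the first term, suppose that an ancestor $I'$ of $I$ has $\beta\ge1/8$ and $|I'|\ge64|I|$. The interior of $I$ contains fewer than $|I'|/64$ times, which is at most $1/16$ of the candidates of $I'$. So $I$ is covered.

It follows that nested fresh calls with $\beta\ge1/8$ have lengths within a factor of 64 of each other. Since $(3/2)^{11}>64$, each unit step $[t,t+1]$ lies in at most 11 such calls. They are all crowded, so their total length is at most $11\cdot64\,|D|$. Hence the first term is also $O(\varepsilon T)$.

The loss is therefore $O(\varepsilon)=O(n^2\sigma/\delta)$. □
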